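# A Sharp Horizon for the Bootstrap in Stochastic Gradient Descent with Low-Rank Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient covariance that stochastic gradient descent (SGD) accumulates on its training set can be read as a bootstrap estimate of the population gradient covariance. Lan, Liu and Schäfer study its consistency for a fixed model, and attribute its accuracy in large models to low-dimensional structure in the gradients. We determine how much low rank can guarantee. Consider smooth bounded losses, $N$ samples, and a gradient covariance of rank at most $r$ at every parameter. In every dimension, the estimate is accurate and SGD generalizes until the learning rates sum to
$$H=\log\max\{N,\;N^2/r^{3/2}\},$$
up to an additive $O(\log\log N)$. A matching example shows that both guarantees can fail just afterwards, while the empirical gradient covariance is exactly zero. Rank one therefore doubles the training time certified by algorithmic stability, and no more. In the worst case, rank above $N^{2/3}$ does not help.

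## 1 Introduction

### 1.1 Background

Lan et al. (2025) explain the generalization of SGD through the bootstrap. In their account, SGD keeps the variability of its training gradients small, and this variability stands in for variability under fresh data. Their central result, Theorem 1, compares the empirical and population gradient covariances along the trajectory. Its proof uses a uniform law of large numbers on a fixed compact set, so it gives no guarantee when the dimension grows with $N$. For that regime, they suggest comparing $N$ with the number of principal eigendirections of the population gradient covariance.

We test this suggestion by assuming that the covariance has rank at most $r$ at every parameter. If its range were one fixed subspace, the noise would depend on only $r$ coordinates and a covering argument would apply. In a nonlinear model, however, the range moves with the parameters.

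The standard tools then make little use of the rank. The stability argument of Hardt et al. (2016) gives an error of roughly $e^\tau/N$, where $\tau$ is the sum of the learning rates. It stops at $\tau\approx\log N$ whatever the rank. Describing each update with $r\log N$ bits stops being useful within $N/r$ steps.

### 1.2 Our Contributions

We find the worst-case time at which the bootstrap estimate fails, including its leading constant.

- We prove a dimension-free bound on the bootstrap error and the generalization gap, valid up to time $H-O(\log\log N)$ for every batch size and constant learning rate. For $r\le N^{2/3-\epsilon}$, it improves on the stability term $e^\tau/N$ by a power of $N$.
- We construct a problem in dimension $\tilde O(N)$ on which SGD with a small learning rate fails from time $H+O(\log\log N)$ on. All training gradients then agree, while the population gradient covariance and the generalization gap have constant size. This happens even at rank one.
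- We deduce the worst-case error of the time-averaged covariance, up to constant factors and vanishing terms. We also show that small *effective* rank does not extend the horizon beyond $\log N$.

### 1.3 Paper Outline

Section 2 fixes the setting and explains the exponent $3/2$ through an example. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Empirical Risk and Generalization Gap

The training set $S=(z_1,\dots,z_N)$ is drawn i.i.d. from a distribution $D$. For $\theta\in\mathbb R^d$, let $L(S;\theta)$ and $L(D;\theta)$ be the empirical and population means of the loss $L(z;\theta)$. The generalization gap is $L(D;\theta)-L(S;\theta)$.

### 2.2 Stochastic Gradient Descent

The indices are split into $P=N/B$ batches of size $B$, visited in a fixed cyclic order, as in the proof of Lemma 2 of Lan et al. With $I_t$ the batch at step $t$ and $\theta_0$ deterministic,
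$$\theta_{t+1}=\theta_t-\frac\eta B\sum_{i\in I_t}\nabla L(z_i;\theta_t).$$
We call $\eta t$ the *time*. One epoch takes time $\xi=\eta P$. The case $B=N$ is gradient descent (GD).

### 2.3 Bootstrap Estimation

Let $\Sigma^D(\theta)$ be the covariance of $\nabla L(z;\theta)$ for $z\sim D$. Its bootstrap estimate $\Sigma^S(\theta)$ is the same covariance with $z$ uniform on $S$; Lan et al. write this as $B\Sigma_B^S(\theta)$. We track the bootstrap error and the gap together:
$$\Delta(\theta)=\|\Sigma^D(\theta)-\Sigma^S(\theta)\|_F+|\operatorname{Tr}\Sigma^D(\theta)-\operatorname{Tr}\Sigma^S(\theta)|+|L(D;\theta)-L(S;\theta)|.$$

### 2.4 An Idealized Example

The following calculation is motivation only. Let one coordinate move at unit speed and act as a clock. During a slot of length $h$, switch on a loss term $h\langle\phi(z),x\rangle$, where $\phi(z)\in\mathbb R^r$ is a unit feature vector and $x$ is a fresh block of parameters. A bounded Hessian does not allow a larger amplitude. GD then writes $h^2$ times the sample mean of $\phi$ into $x$.

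In unit time, successive slots record $r/h$ numbers, although the noise has rank $r$ at every point. Identifying $N$ samples calls for $h\approx r/N$. Two unrelated training sets then leave records at distance
$$h^2\cdot N^{-1/2}\cdot h^{-1/2}\approx r^{3/2}/N^2.$$
Two sets that differ in one sample leave records within about $1/N$, whatever $h$ is. Negative curvature expands distances at rate at most one, so separating both kinds of pair takes time $H$.

## 3 Theoretical Results

We first show that no loss exploits low-rank noise faster than this calculation suggests. We then realize the calculation for SGD.

### 3.1 Notations

Write $\ell=\log N$, $H=\log\max\{N,N^2/r^{3/2}\}$, and $g(z;\theta)=\nabla L(z;\theta)-\nabla L(D;\theta)$. The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, are absolute. Throughout, $r\ge1$ and $N$ exceeds an absolute constant.

### 3.2 Validity of the Bootstrap before the Horizon

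**Assumption 1.** Each $L(z;\cdot)$ is twice continuously differentiable, and $|L|$, $\|\nabla L\|$ and $\|\nabla^2L\|_{\rm op}$ are at most $1$.

**Assumption 2.** $\operatorname{rank}\Sigma^D(\theta)\le r$ for every $\theta$.

We compress the iterate relative to one window of samples at a time. Let $W\subseteq[N]$. Let auxiliary randomness, independent of $S$, determine a set $J\subseteq W$ and an integer $k$. A decoder knows $L$, $D$, this randomness, the samples outside $W$, and the samples in $J$. It also receives $k$ bits, which may depend on everything. We call its output *compressed on $W$* if
$$\mathbb E|J|\lesssim |W|/\ell,\qquad 1+\mathbb Ek\lesssim |W|/\ell^2 .$$

**Lemma 1.** *Let Assumption 1 hold. Suppose that for each window $W$ in a fixed partition of $[N]$, some $\hat\theta_W$ compressed on $W$ satisfies $\mathbb E\|\hat\theta_W-\theta_t\|\le\varepsilon$. Then $\mathbb E\Delta(\theta_t)\lesssim1/\ell+\varepsilon$.*

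**Lemma 2.** *Let Assumptions 1 and 2 hold, with $r\le N^{2/3}$, $\xi\le\ell^2$ and $\eta t\le2\ell$. Then the hypothesis of Lemma 1 holds with $\varepsilon\lesssim\ell^{15}e^{\eta t}r^{3/2}/N^2$.*

The decoder in Lemma 2 simulates SGD on a resample of the window. It corrects the simulation at occasional anchor points, where a correction has only $r$ coordinates. Randomizing the spacing of the anchors makes the remaining errors add in squares.

**Theorem 1.** *Under Assumptions 1 and 2, for every $d$, $B$, $\eta$ and $t$,*
$$\mathbb E\Delta(\theta_t)\lesssim\frac1\ell+\ell^{15}e^{\eta t-H}.$$
*In particular, $\mathbb E\Delta(\theta_t)\lesssim1/\ell$ whenever $\eta t\le H-16\log\ell$.*

The proofs are in Appendices A.1–A.3.

### 3.3 Failure of the Bootstrap after the Horizon

For the lower bound, suppose that
$$N/B\text{ is a power of two},\qquad r\le N,\qquad \eta\le\frac{\min\{B,r\}}{N\ell^{8}}.\tag{1}$$
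With $B=1$, this includes runs that reach the horizon in $O(\ell^9)$ epochs. The first step is to record the training set in the parameters.

**Lemma 3.** *Assume (1), and let $D$ be uniform on $\mathcal Z=\{1,\dots,2N^3\}$. There is a smooth function $R(z;s,x)$ of $s\in\mathbb R$ and $x\in\mathbb R^{O(N\ell^6)}$ with the following properties.*

1. *It vanishes unless $0<s<1/2$. Its value, gradient and Hessian have norm $O(1/\ell)$. At each point, its gradients over $z\in\mathcal Z$ span at most $r$ dimensions.*
2. *SGD on $-s+R$, started at the origin, satisfies $|s_t-\eta t|\le1/4$. Once $s_t\ge1/2$, the block $x_t$ stays at a value $x(S)$.*
3. *There is a family $\mathcal G$ of training sets with distinct entries, of probability at least $1-1/\ell$, such that any $S,S'\in\mathcal G$ that differ as sets satisfy*
$$\|x(S)-x(S')\|\ge\delta:=\ell^{-13}e^{-H}.$$

Lemma 3 separates every such pair, however many samples they share and however those samples are ordered. We achieve this by using slots of many lengths. A part of the loss common to all samples then amplifies the record and steers SGD to a region reserved for $S$.

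**Theorem 2.** *Assume (1). There are a problem satisfying Assumptions 1 and 2 with $d\lesssim N\ell^6$, and a unit vector $e$, such that the following hold with probability at least $1-1/\ell$.*

1. *$\operatorname{Tr}\Sigma^S(\theta_t)\lesssim\ell^{-2}$ for all $t$, and $\Sigma^S(\theta_t)=0$ whenever $\eta t\ge1$.*
2. *Whenever $\eta t\ge H+15\log\ell$,*
$$\Sigma^D(\theta_t)\succeq c\,ee^\top\qquad\text{and}\qquad L(D;\theta_t)-L(S;\theta_t)\ge c.$$

The proofs are in Appendices A.4 and A.5. Under (1), the horizon is the same for SGD and GD.

### 3.4 Accumulated Covariance and Generalization

Since the number of steps $T$ grows with $N$, we normalize the accumulated covariances by $T$.

**Corollary 1.** *Fix $\rho\in[0,1]$ and $\kappa>0$. Let $r=\lceil N^\rho\rceil$ and $\eta T=(\kappa+o(1))\log N$, assume (1), and put $\kappa_*=\max\{1,2-\tfrac32\rho\}$. Over all problems satisfying Assumptions 1 and 2,*
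$$c\Bigl(1-\frac{\kappa_*}\kappa\Bigr)_+-o(1)\le\sup\mathbb E\Bigl\|\frac1T\sum_{t<T}\bigl(\Sigma^D(\theta_t)-\Sigma^S(\theta_t)\bigr)\Bigr\|_F\le C\Bigl(1-\frac{\kappa_*}\kappa\Bigr)_++o(1).$$

For the upper bound, apply Theorem 1 up to time $H-16\log\ell$ and use $\Delta\lesssim1$ afterwards. For the lower bound, evaluate the average in the direction $e$ of Theorem 2.

Both regularizers proposed by Lan et al. vanish when all training gradients agree. In Theorem 2, they therefore vanish from time $1$ on. Their values along an SGD run cannot certify generalization beyond the horizon, even at rank one. The example does not satisfy the stability assumption that Lan et al. use to decompose the gap, since changing one sample eventually moves the iterate by a constant.

Appendix A.6 verifies three further points.

- **Effective rank.** The estimate can fail at time $\log N+O(\log\log N)$ even if $\operatorname{Tr}\Sigma^D\le2\|\Sigma^D\|_{\rm op}$ everywhere.
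- **Reshuffling.** If $\xi\le N^{-3}$, both theorems hold with any data-independent reshuffling in each epoch.
- **Third derivatives.** The entrywise bound on third derivatives used by Lan et al. can be added to Theorem 2 by increasing the dimension.

## 4 Related Work

**Gradient covariance perspective.** The question comes from Theorem 1 of Lan et al. (2025) and the discussion that follows it. Yang and Chaudhari (2025) also relate generalization to the gradient covariance along training. Oymak et al. (2019) and Chen et al. (2020) obtain guarantees from low-dimensional structure in the Jacobian or Hessian. Belomestny et al. (2026) prove lower bounds for a different task, estimating the limiting covariance of averaged SGD. We know of no earlier sharp result under a pointwise rank condition.

**Stability and compression perspective.** For $r>N^{2/3}$, Theorem 1 is essentially the argument of Hardt et al. (2016), whose tightness as a stability bound is studied by Zhang et al. (2022). Lemma 1 combines sample compression (Littlestone and Warmuth, 1986) with description length (Dwork et al., 2015). Zrnic and Hardt (2019) apply compression to contractive dynamics, whereas ours may expand. The decoder in Lemma 2 borrows the anchors of Johnson and Zhang (2013), the multilevel estimators of Giles (2008) and Rhee and Glynn (2015), and their use within Picard iteration from E et al. (2021).

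**Memorization perspective.** Worst-case overfitting by GD is well studied for convex Lipschitz losses without a constant smoothness bound (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025; Burla and Livni, 2026). The plan of storing the sample in the iterate and then moving to a bad point comes from that line of work. Our contribution is to find the optimal signal size for this plan under bounded curvature and rank, and to prove that no other mechanism is faster.

## 5 Conclusion

Low-rank noise extends the validity of the bootstrap from time $\log N$ to time $\log\max\{N,N^2/r^{3/2}\}$, and this is sharp up to $O(\log\log N)$. Our example is artificial and does not show that the estimate fails for practical networks. It shows that a guarantee for long runs needs more than smoothness and pointwise low rank. The exact horizon remains open for reshuffling with larger learning rates, and for losses whose third derivative is bounded in operator norm.

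## Appendix A: Proofs

Auxiliary notation is local to each proof unless stated otherwise.

### A.1 Proof of Lemma 1

Put $\psi(z;\theta)=(L,\;g,\;gg^\top,\;\|g\|^2)$, with the Frobenius norm on the third entry. This map is bounded and Lipschitz in $\theta$, with absolute constants. If $\bar g$ is the sample mean of $g$, then $\Sigma^S$ is the sample mean of $gg^\top$ minus $\bar g\bar g^\top$, and $\|\bar g\|^2\le2\|\bar g\|$. Hence
$$\Delta(\theta)\lesssim\frac1N\sum_W\Bigl\|\sum_{i\in W}\bigl(\psi(z_i;\theta)-\mathbb E_z\psi(z;\theta)\bigr)\Bigr\|.$$

Fix a window of size $n$. In expectation, replacing $\theta_t$ by $\hat\theta_W$ costs $O(n\varepsilon)$, and deleting the terms in $J$ costs $O(n/\ell)$.

Condition on the auxiliary randomness and on the samples known to the decoder. There are now at most $2^k$ candidates for $\hat\theta_W$, and the samples in $W\setminus J$ remain i.i.d. For each candidate, the norm of the remaining sum has mean $O(\sqrt n)$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $O(n)$. The expected maximum over candidates is therefore $O(\sqrt{n(1+k)})$. By Jensen's inequality, this averages to $O(n/\ell)$. Summing over windows proves the lemma. ∎

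### A.2 Proof of Lemma 2

Let $V(\theta)$ be the range of $\Sigma^D(\theta)$. Regard $g(z;\cdot)$ as a random element of the separable space of continuous vector fields, with locally uniform convergence. For each $\theta$, the closed set $\{f:f(\theta)\in V(\theta)\}$ has probability one, so it contains the support. Thus, almost surely, $g(z_i;\theta)\in V(\theta)$ for all $i$ and all $\theta$.

A vector of norm at most $2$ in $V(\theta)$ can be sent to a decoder that knows $\theta$, with error $N^{-10}$, using $O(r\ell)$ bits. To do so, round its coordinates in the Gram–Schmidt basis of the columns of $\Sigma^D(\theta)$. The sender knows $S$ and simulates the decoder. We also use that each SGD step has length at most $\eta$ and is a $(1+\eta)$-Lipschitz map.

**Step 1: windows and segments.** Put $M=\lceil\ell^2/\xi\rceil$ and $n_0=rM\ell^5$. Then $t\le MP$ and $M\xi\le2\ell^2$.

If $n_0\le B$, take the batches as windows. At each of the at most $M$ visits to $W$, send the batch mean of $g$ at the decoder's current point. This uses $O(Mr\ell)=O(B/\ell^4)$ bits and has error at most $M\eta N^{-10}e^{\eta t}$, which suffices.

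Otherwise, we choose the windows as follows and, for each window $W$, cut the first $t$ steps into consecutive segments. *Active* segments use only samples in $W$. The other segments use none of them, so the decoder can evaluate their maps exactly.

- If $B<n_0<N$, the windows are runs of consecutive batches, each with between $n_0$ and $4n_0$ samples. The active segments are the passes through $W$. Put $m=|W|/B$ and $\nu=1$.
- If $n_0\ge N$, take $W=[N]$ and $K_0=\lfloor N/(r\ell^5)\rfloor\le M$. Every segment is active and consists of $\nu=\lceil M/K_0\rceil$ epochs. Put $m=\nu P$.

The last segment may be cut short. An active segment has at most $m$ steps and uses each sample at most $\nu$ times. The number $K$ of active segments satisfies $K\nu\le2M$. Write $n=|W|$, $h=\eta m$ and $\sigma^2=\eta^2m\nu/B=h\nu\xi/N$. In both cases,
$$K\le\frac n{r\ell^5},\qquad h\lesssim\frac{r\ell^7}N,\qquad K\sigma^2\lesssim\frac{\ell^2h}N.\tag{2}$$
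From now on $S$ is fixed, and $L^2$ norms refer to the auxiliary randomness.

**Step 2: one active segment.** Let $p=\ell^{-2}$, so that $h/p=o(1)$. For $i\in W$, independently set $w_i=1/p$ with probability $p$ and $w_i=0$ otherwise. Reveal the samples with $w_i\ne0$.

Number the steps of the segment $0,\dots,m'-1$. Split the gradient at step $u$ as $F_u+G_u$, where
$$F_u(y)=\nabla L(D;y)+\frac1B\sum_{i\in I_u}w_i\,g(z_i;y),\qquad G_u(y)=\frac1B\sum_{i\in I_u}(1-w_i)\,g(z_i;y).$$
The decoder knows $F_u$. The Lipschitz constants of $F_u$ and $G_u$ are at most $3/p$ and $2/p$.

Let $0\le j\le\Lambda:=\lceil\log_2N\rceil$. Cut the segment into at most $2^j$ blocks of length $\lceil m2^{-j}\rceil$, the last possibly shorter. Let $\underline u$ be the first step of the block containing $u$, and put $\underline{m'}=m'$. Then $u-\underline u\le m2^{-j}$. From a fixed starting point $x$, the decoder computes
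$$y_u=x-\eta\sum_{v<u}F_v(y_v)-\eta\sum_{v<\underline u}G_v(y_{\underline v})+\varrho_u.$$
Each block's contribution to the term involving $G$ lies in a single space $V(y_{\underline v})$ and has norm at most $2h/p\le2$. It is sent after rounding, and $\varrho_u$ collects the rounding errors, so $\|\varrho_u\|\le2^jN^{-10}$. Set $\Phi^j(x)=y_{m'}$. This costs $O(2^jr\ell)$ bits.

Let $x_u$ be the true SGD path from $x$, and put $\Phi(x)=x_{m'}$. This path does not depend on $w$. It satisfies the same equation with $\varrho_u$ replaced by $-R_u$, where
$$R_u=\eta\sum_{v<\underline u}\bigl(G_v(x_v)-G_v(x_{\underline v})\bigr)+\eta\sum_{\underline u\le v<u}G_v(x_v).$$
For a set $U$ of steps and fixed vectors with $\|a_{v,i}\|\le a$, grouping the terms by $i$ gives
$$\mathbb E\Bigl\|\frac\eta B\sum_{v\in U}\sum_{i\in I_v}(1-w_i)a_{v,i}\Bigr\|^2\le\frac{\eta^2}{pB^2}\,\nu|U|B\,a^2=\frac{\sigma^2a^2|U|}{pm}.$$
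For the first sum in $R_u$, take $a=2h2^{-j}$ and $|U|\le m$. For the second, take $a=2$ and $|U|\le m2^{-j}$. The second sum is empty when $u=m'$. Therefore
$$\|R_u\|_{L^2}\lesssim p^{-1/2}\sigma2^{-j/2},\qquad\|R_{m'}\|_{L^2}\lesssim p^{-1/2}h\sigma2^{-j}.$$
With $E=\max_u\|y_u-x_u\|_{L^2}$, subtracting the two equations yields
$$\|y_u-x_u\|_{L^2}\le(5h/p)E+\|R_u\|_{L^2}+2^jN^{-10}.$$
Maximize over $u$ to bound $E$, and then take $u=m'$. We obtain
$$\|\Phi^j(x)-\Phi(x)\|_{L^2}\lesssim2^{-j/2}\varepsilon_0,\qquad\varepsilon_0=\ell^3h\sigma+N^{-8}.\tag{3}$$

**Step 3: combining the levels.** For each active segment $s$, draw independent variables $\beta_{s,j}\sim\mathrm{Bernoulli}(2^{-j})$ and set
$$\hat\Phi_s=\Phi_s^0+\sum_{j=1}^\Lambda2^j\beta_{s,j}(\Phi_s^j-\Phi_s^{j-1}).$$
All segments share the same $w$. Only terms with $\beta_{s,j}=1$ are computed, so one evaluation costs $O(r\ell^2)$ bits in expectation. For the other segments, put $\hat\Phi_s=\Phi_s$.

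Fix an input $x_s$ for every segment. Given $w$, the vectors $\hat\Phi_s(x_s)$ of the active segments are independent, with means $\Phi_s^\Lambda(x_s)$. Their variances are at most $\sum_j2^j\|\Phi_s^j(x_s)-\Phi_s^{j-1}(x_s)\|^2$. By (2) and (3), every partial sum satisfies
$$\Bigl\|\sum_{s'\le s}(\hat\Phi_{s'}-\Phi_{s'})(x_{s'})\Bigr\|_{L^2}\lesssim\Bigl(\frac K{\sqrt N}+\sqrt{K\ell}\Bigr)\varepsilon_0\lesssim\frac{\ell^{9/2}h^{3/2}}{\sqrt N}+N^{-7}.$$
The left side is thus at most $\varepsilon_1:=C\ell^{15}r^{3/2}/N^2$.

**Step 4: Picard iteration.** Step 3 needs inputs that are independent of its randomness. We therefore work in rounds $q=1,2,\dots$, with fresh $w$ and $\beta$ in each round. Start from $x_s^0=\theta_0$, keep $x_0^q=\theta_0$, and set
$$x_s^q=\theta_0+\sum_{s'=1}^s(\hat\Phi_{s'}-\mathrm{id})(x_{s'-1}^{q-1}).$$
If segment $s$ has $m_s$ steps, then $\Phi_s-\mathrm{id}$ has Lipschitz constant at most
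$$\lambda_s=\sum_{u<m_s}\eta(1+\eta)^u=(1+\eta)^{m_s}-1.$$

Let $e_s^q$ be the $L^2$ distance from $x_s^q$ to the true iterate at the end of segment $s$. Then $e_s^0\le2\ell$. Step 3, applied conditionally on earlier rounds, gives $e_s^q\le\varepsilon_1+\sum_{s'\le s}\lambda_{s'}e_{s'-1}^{q-1}$. By induction on $q$ and telescoping,
$$e_s^q\le\varepsilon_1\prod_{s'\le s}(1+\lambda_{s'})+2\ell\,2^{-q}\prod_{s'\le s}(1+2\lambda_{s'})\le\varepsilon_1e^{\eta t}+2\ell\,2^{-q}N^4.$$
After $\lceil10\ell\rceil$ rounds, the error at the last segment is $O(\varepsilon_1e^{\eta t})$.

Over all rounds, $\mathbb E|J|\lesssim\ell pn=n/\ell$ and $\mathbb Ek\lesssim Kr\ell^3\le n/\ell^2$, and $n\ge\ell^2$. Both $J$ and $k$ are determined by the auxiliary randomness. ∎

### A.3 Proof of Theorem 1

Since $\Delta\lesssim1$ and $H\le2\ell$, we may assume $\eta t\le2\ell$.

If $\xi>\ell^2$, SGD has used only $tB=\eta tN/\xi\le2N/\ell$ samples. Apply Lemma 1 with $W=[N]$, with $J$ the indices of these samples, and with $k=\varepsilon=0$.

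If $\xi\le\ell^2$ and $r\le N^{2/3}$, combine Lemmas 1 and 2.

In the remaining case, $H=\ell$. Choose windows with sizes between $\ell^2$ and $3\ell^2$. Let $\hat\theta_W$ be the SGD iterate obtained by replacing the gradient of each sample in $W$ with $\nabla L(D;\cdot)$. This needs no bits and no samples from $W$. There are at most $3\ell^2\lceil\ell^2/\xi\rceil$ replacements, each changing a step by at most $2\eta/B=2\xi/N$. Lemma 1 applies with $\varepsilon\lesssim\ell^4e^{\eta t}/N$. ∎

### A.4 Proof of Lemma 3

Fix a smooth nondecreasing function $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\zeta(y)=1-\gamma(\|y\|-1),\qquad\Psi(u)=\gamma(u-1)-\gamma(u-3).$$
The first two derivatives of $\zeta$ are bounded independently of the dimension. The function $\Psi\ge0$ vanishes outside $(1,4)$, equals $1$ on $[2,3]$, and satisfies $\sum_{j\in\mathbb Z}\Psi(u+j)=2$.

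**Step 1: the construction.** A *scale* is a power of two $n$ such that $h=\eta n$ lies in $[r/(N\ell^8),\,\ell^{-5}]$. By (1), the smallest scale has $h\le2r/(N\ell^8)$, and $\xi\le\ell^{-8}$. Let $n_*$ be the power of two with $\eta n_*\in(\ell^{-2}/2,\ell^{-2}]$.

Starting at step $0$ and taking the scales in increasing order, lay down $n_*/n$ consecutive *slots* of $5n$ steps for each scale $n$. There are $O(\ell)$ scales, so the total time is less than $1/2$.

Slot $j$ has first step $t_j$, width $h_j=\eta n_j$, a memory block $x_j\in\mathbb R^r$, and features $\phi_j(z)\in\{\pm r^{-1/2}\}^r$. For now, all feature signs are independent and uniform. Define
$$R(z;s,x)=\frac1\ell\sum_jh_j\,\Psi\Bigl(\frac{s-\eta t_j}{h_j}\Bigr)\langle\phi_j(z),x_j\rangle\,\zeta\Bigl(\frac{x_j}{h_j}\Bigr).$$
The terms have disjoint supports in $s$. Each is linear in $\phi_j(z)$, and its derivatives of order $i\le2$ are $O(h_j^{2-i}/\ell)$. This proves property 1. The dimension of $x$ is $r\sum_nn_*/n\le2N\ell^6$.

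**Step 2: the clock is nearly exact.** Consider one slot and drop its index. For its steps $u=0,\dots,5n-1$, let $\bar\phi_u$ be the batch mean of $\phi$. Write $s_t-\eta t=he_u$, and write the memory block as $h^2X_u/\ell$. While only this slot is active and $\zeta=1$, the updates are
$$X_{u+1}=X_u-\frac1n\Psi\Bigl(\frac un+e_u\Bigr)\bar\phi_u,\qquad e_{u+1}=e_u-\frac{h^2}{\ell^2n}\Psi'\Bigl(\frac un+e_u\Bigr)\langle\bar\phi_u,X_u\rangle.\tag{4}$$
Here $X_0=0$ and $\|X_u\|\le5$, so indeed $\zeta=1$.

A slot changes $s_t-\eta t$ by $O(h^3/\ell^2)$. Widths are nondecreasing and sum to less than $1$, so $|e_u|\lesssim h/\ell^2$. In particular $|e_u|\le1/2$. Adjacent widths differ by a factor of at most two, so no other slot is active. By induction, (4) holds throughout, and property 2 follows.

Let $X_u^\circ$ solve the first recursion in (4) with $e_u=0$. Call $x^\circ=h^2X_{5n}^\circ/\ell$ the *ideal memory*. Put
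$$\bar n=\min\{nB,N\},\qquad\mu=\frac{h^2}{\ell\bar n}.$$
Fix $S$ with distinct entries, and take $L^2$ norms over the features. Consider
$$Y_u=\frac1n\sum_{v<u}\Psi'(v/n)\langle\bar\phi_v,X_v^\circ\rangle.$$
The slot uses at most $5\bar n$ samples, each at most $5nB/\bar n$ times. So $Y_u$ is a linear combination of the products $\langle\phi(z_i),\phi(z_{i'})\rangle$, with coefficients $O(\bar n^{-2})$. The diagonal terms total $O(1/\bar n)$. The products with $i<i'$ are centered, bounded and uncorrelated. Hence $\|Y_u\|_{L^2}\lesssim1/\bar n$.

Let $E_j=h_j\max_{0\le u\le5n_j}\|e_u\|_{L^2}$ in slot $j$, with $E_0=0$. The first recursion in (4) gives $\|X_u-X_u^\circ\|_{L^2}\lesssim E_j/h_j$. Summing the second recursion and comparing with $Y_u$ gives
$$E_j\le E_{j-1}+C\ell^{-2}h_j^2E_j+C\ell^{-2}h_j^3/\bar n_j.$$
Since $h_j^2/\bar n_j$ is nondecreasing and $\sum_jh_j\le1$, it follows that $E_j\lesssim\ell^{-2}h_j^2/\bar n_j$. Thus $\|x_j(S)-x_j^\circ(S)\|_{L^2}\lesssim\ell^{-2}h_j\mu_j$, and
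$$\mathbb E\sum_j\mu_j^{-2}\|x_j(S)-x_j^\circ(S)\|^2\lesssim\ell^{-4}.\tag{5}$$

**Step 3: fixing the features.** A *group* consists of the slots of one scale whose first steps agree modulo $P$. Since $5$ is odd, each multiple of $n$ modulo $P$ occurs equally often as a first step. So every group at scale $n$ has $K_n=n_*/\max\{n,P\}$ slots. Define its *capacity* as $k_n=rK_n/\ell^2$. Then
$$K_n\ge\frac1{2\ell^2\max\{h,\xi\}},\qquad k_n\ge\frac r{2\ell^4\max\{h,\xi\}}\ge1.\tag{6}$$

Stack the feature signs of a group into a matrix $A$ with $rK_n$ rows and columns indexed by $\mathcal Z$. We use the restricted isometry theorem (Baraniuk et al., 2008, Theorem 5.2):

> A random sign matrix $A$ with $|\mathcal Z|$ columns and $m\ge Ck\log|\mathcal Z|$ rows satisfies $\frac12\|v\|\le\|Av\|/\sqrt m\le\frac32\|v\|$ for all $k$-sparse $v$, with probability at least $1-2e^{-cm}$.

There are $O(N)$ groups, and $rK_n=k_n\ell^2$. So with probability $1-o(1)$, this property holds for every group with $k=\lceil k_n\rceil$.

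For general $v$, split its coordinates into blocks of size $k$ in decreasing order of magnitude, as in Candès et al. (2006). The norms of the blocks after the first sum to at most $\|v\|_1/\sqrt k$. Therefore
$$\frac{\|Av\|}{\sqrt{rK_n}}\ge\frac12\|v\|-\frac{2\|v\|_1}{\sqrt{k_n}}.\tag{7}$$

Let $\mathcal G$ consist of the training sets with distinct entries for which the sum in (5) is at most $1/16$. Repeated entries have probability $O(1/N)$. By (5) and Markov's inequality, we can fix features for which all the isometry properties hold and $\Pr(\mathcal G)\ge1-1/\ell$.

On $\mathcal G$, each group's memory is within $\mu/4$ of its ideal value. It therefore suffices to find, for any $S,S'\in\mathcal G$ that differ as sets, a group whose ideal memories are at distance at least $\max\{\mu,2\delta\}$.

The *position* of a sample is the index of its batch in the cycle $\mathbb Z/P$. The ideal memory of a slot is $-\mu\sum_i\omega(\text{position of }z_i)\,\phi(z_i)$, with a weight function $\omega$ shared by its group.

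- For $n\ge P$, the identity $\sum_j\Psi(u+j)=2$ gives $\omega\equiv2$.
- For $n\le P$, we have $\omega(u)=\sum_{i\in\mathbb Z}\Psi((u+iP-t_j)/n)$. The groups correspond to the dyadic arcs $Q$ of length $n$ in the cycle. The weight is at least $1$ on $Q$, is at most $2$, and is $O(1/n)$-Lipschitz. It vanishes outside $Q$ and its two neighboring arcs.

Let $v_z$ be the weight of $z$ in $S$ minus its weight in $S'$, where an absent sample has weight zero. The distance between the group's ideal memories is $\mu\|Av\|/\sqrt r$. Let $m\in[1,2N]$ be the size of the symmetric difference of the two sets.

**Step 4: some scale $n\ge P$ has $k_n\ge m$.** Take the largest such scale. By maximality and (6), either $h>\ell^{-5}/2$ or $h>r/(4\ell^4m)$. The vector $v$ has $m$ nonzero entries, all equal to $\pm2$. So the distance is at least
$$\mu\sqrt{K_nm}\gtrsim\frac{h^{3/2}\sqrt m}{\ell^2N}\gtrsim\ell^{-10}\min\Bigl\{\frac1N,\frac{r^{3/2}}{mN}\Bigr\}\gtrsim\ell^{-10}e^{-H}.$$
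It is therefore at least $\max\{\mu,2\delta\}$.

**Step 5: no such scale exists.** If the smallest scale were at least $P$, its capacity would exceed $2N$ by (6). So it is less than $P$. Hence $P$ is a scale and $m>k:=k_P$. All scales up to $P$ have capacity $k$. By (1) and (6),
$$q:=k/\ell^3\ge\frac r{2\ell^7\xi}\ge\frac{B\ell}2.$$

For $z\in S\cup S'$, let $d(z)$ be the cyclic distance between its two positions, with $d(z)=\infty$ if it belongs to only one set. Call $z$ *far* for a dyadic arc of length $n$ if it has a position in that arc and $d(z)>2n$. The whole cycle has $m>q$ far points.

Choose a shortest dyadic arc $Q$ with more than $q$ far points, and let $n$ be its length. At most $2nB$ points have a position in $Q$, so
$$h=\eta n>\frac{\eta q}{2B}\ge\frac r{4\ell^7N}.$$
Thus $n$ is a scale. Consider the group of $Q$. Each far point has weight at least $1$ in one set and weight $0$ in the other, so $\|v\|\ge\sqrt q$.

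We claim that $\|v\|_1\lesssim q\ell$. Only points with a position in $Q$ or its two neighbors contribute. There are at most $6nB$ of them, and each contributes $O(\min\{1,d(z)/n\})$. If $n=1$, the total is $O(B)$. If $n\ge2$, the points with $d(z)\le2$ contribute $O(B)$.

Assign every other point to the largest power of two $n'<n$ with $2n'<d(z)$. Such a point contributes $O(n'/n)$, and it is far for one of at most $3n/n'$ arcs of length $n'$. By minimality of $Q$, each of those arcs has at most $q$ far points. So each of the $O(\ell)$ values of $n'$ contributes $O(q)$. Since $B\le q$, the claim follows.

Now $\|v\|_1/\sqrt k\lesssim\sqrt{q/\ell}$. By (7), the distance is at least $\mu\sqrt{K_nq}/4\ge\mu$. Since $\mu=h\xi/(\ell N)$ for $n\le P$,
$$\mu\sqrt{K_nq}\gtrsim\frac{r\xi}{\ell^8N^2}\cdot\frac{\sqrt r}{\ell^{9/2}\xi}=\ell^{-25/2}\frac{r^{3/2}}{N^2}.$$
So the distance is also at least $2\delta$. This proves property 3. ∎

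### A.5 Proof of Theorem 2

Keep $R$, $\mathcal G$, $\delta$, $\gamma$ and $\zeta$ from Lemma 3 and its proof. Let $\alpha$ range over the underlying sets of members of $\mathcal G$. Let $\mathcal X_\alpha$ be the set of records $x(S)$ of those $S\in\mathcal G$ whose underlying set is $\alpha$. Different sets $\mathcal X_\alpha$ are at distance at least $\delta$.

**Step 1: ingredients.** The regularization of Lasry and Lions (1986), followed by mollification, gives the following in every dimension:

> For each $\epsilon>0$, a bounded $1$-Lipschitz function is uniformly within $\epsilon$ of a smooth function with gradient $O(1)$ and Hessian $O(1/\epsilon)$.

Apply this to $\min\{\operatorname{dist}(\cdot,\mathcal X_\alpha),\delta\}$ with $\epsilon=\delta/20$ to obtain $f_\alpha$, and put $\chi_\alpha=1-\gamma(10f_\alpha/\delta-2)$. Then $\chi_\alpha=1$ within $\delta/10$ of $\mathcal X_\alpha$, and $\chi_\alpha=0$ beyond distance $0.35\,\delta$. So the supports are disjoint. The gradient and Hessian of $\chi_\alpha$ are $O(1/\delta)$ and $O(1/\delta^2)$.

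There are at most $(2N^3)^N$ sets $\alpha$. By a volume argument, we can choose unit vectors $u_\alpha\in\mathbb R^{O(N\ell)}$ at pairwise distance at least $1$.

Fix two smooth functions, independent of $N$.

- The function $f$ is nonincreasing and equals $-s$ on $[0,3]$. Its derivative has compact support, and $|f''|\le1/2$.
- The function $b:[0,\infty)\to[0,2]$ equals $\rho$ on $[0,1]$, is positive on $(0,8)$, and vanishes on $[8,\infty)$. It satisfies $|b'|\le1$ everywhere and $|b'|\le1/2$ on $[4,\infty)$.

**Step 2: the loss.** For $\theta=(s,x,y,v)$ with $v\in\mathbb R$, and with $\theta_0=0$, let $L=f(s)+R+A+K+U$, where
$$A(y)=-\Bigl(1-\frac{C_1}\ell\Bigr)\int_0^{\|y\|}b(\rho)\,d\rho,$$
$$K(s,x,y)=-\frac\delta\ell\,\gamma(s-1)\,\zeta(y/\delta)\sum_\alpha\chi_\alpha(x)\langle u_\alpha,y\rangle,$$
$$U(z;s,y,v)=c_0\,\gamma(s-1)(1+\sin v)\sum_\alpha\mathbf 1\{z\text{ even},\,z\notin\alpha\}\,\zeta\Bigl(\frac{y-8u_\alpha}2\Bigr).$$
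The term $K$ reads the record and gives $y$ a small push, $A$ amplifies the push, and $U$ penalizes unseen samples.

The Hessian of $f+A$ is block diagonal. Its norm is at most $1-C_1/\ell$, and at most $1/2$ where $\|y\|\ge4$. The Hessian of $R+K$ is $O(1/\ell)$; choose $C_1$ to be the implied constant. The terms of $U$ are nonzero only in disjoint open balls of radius $4$ in $y$, all contained in $\{\|y\|\ge4\}$. Choose $c_0$ so that the Hessian of $U$ has norm at most $1/4$. Then $\|\nabla^2L\|_{\rm op}\le1$.

Also, $|L|$ and $\|\nabla L\|$ are $O(1)$. At the end we replace $L(z;\theta)$ by $\lambda^2L(z;\theta/\lambda)$ for a small absolute constant $\lambda$. This gives Assumption 1, scales the trajectory by $\lambda$, and scales the covariances and the gap by $\lambda^2$.

Only $R$ and $U$ depend on $z$, and their supports in $s$ are disjoint. At each point, the gradients of $U$ span at most one dimension. So Assumption 2 holds.

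**Step 3: the trajectory.** Let $S\in\mathcal G$ have underlying set $\alpha$. While $s\le1$, the run is that of Lemma 3, with $y=0$ and $v=0$. We claim that afterwards $x=x(S)$, $v=0$, and $y=\rho u_\alpha$ with $\rho\in[0,8]$.

The ray through $u_\alpha$ stays at distance at least $8\sin(\pi/3)>4$ from every other center $8u_\beta$. Every training sample belongs to $\alpha$. So $U(z_i;\cdot)$ vanishes near the ray for all $i$, and $v$ does not move. Since $\chi_\alpha$ is constant near $x(S)$, the record does not move either. The term $K$ can only speed up the clock, so $s\ge2$ from time $3$ on.

The updates of $y$ are parallel to $u_\alpha$. The term $K$ contributes $\eta\delta\gamma(s-1)/\ell$ to the increment of $\rho$ when $\rho\le\delta$. It contributes $O(\eta\rho/\ell)$ when $\delta\le\rho\le2\delta$, and nothing when $\rho\ge2\delta$. Thus $\rho$ is nondecreasing, and
$$\rho_{t+1}\ge\bigl(1+\eta(1-C/\ell)\bigr)\rho_t\qquad\text{while }\rho_t\le1.$$
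The map $\rho\mapsto\rho+\eta(1-C_1/\ell)b(\rho)$ is increasing and fixes $8$, so $\rho$ never exceeds $8$. This proves the claim by induction.

By time $5$ we have $\rho\ge\delta/\ell$. Since $\eta\le1/\ell$ and $H\le2\ell$, the value $1$ is reached by time
$$(1+O(1/\ell))\log(\ell/\delta)+O(1)=H+14\log\ell+O(1).$$
As $b$ is bounded below on $[1,6]$, we have $\rho\in[6,8]$ from time $H+15\log\ell$ on.

**Step 4: the covariances.** Along the run, the training gradients differ only through $R$. Its gradient is $O(1/\ell)$ and vanishes from time $1$ on. This proves part 1.

Once $\rho\in[6,8]$, we have $U=c_0\mathbf 1\{z\text{ even},z\notin\alpha\}$, and $\nabla U$ is this number times the unit vector $e$ along $v$. The indicator has mean $p\in[1/3,1/2]$. Hence $\Sigma^D=c_0^2p(1-p)ee^\top$, and the gap is $c_0p$. This proves part 2. ∎

### A.6 Proofs of the Remarks in Section 3.4

**Effective rank.** Take $r=N$ in Theorem 2. Before rescaling, attach an independent uniform angle $\varphi$ to each sample, and add $\cos(v'+\varphi)$ to the loss, where $v'$ is a new coordinate. This leaves the Hessian bound and the other coordinates' dynamics unchanged. It adds an eigenvalue $1/2$ to $\Sigma^D$ everywhere. For small $c_0$, the remaining eigenvalues sum to at most $1/2$. The error in the direction $e$ is unchanged.

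**Reshuffling.** Condition on the orders. If $\xi\le N^{-3}$, the proof of Lemma 2 is in the case $n_0\ge N$, whose segments are whole epochs. That case and the proof of Theorem 1 use only that each sample appears once per epoch.

For Theorem 2, an epoch started at $\theta$ has increment $-\xi\nabla L(S;\theta)+O(\xi^2)$ in any order. So reshuffling changes the path by $O(\xi)$ up to time $1$. Since $\xi=o(\delta)$, the record still lies in the interior of $\{\chi_\alpha=1\}$. From then on all training gradients agree, and the order plays no role.

**Third derivatives.** The loss in Theorem 2 has bounded third derivatives, with a bound that depends on $N$. Replace each coordinate by $m^{-1/2}$ times the sum of $m$ new coordinates. This embeds the dynamics isometrically and preserves Assumptions 1 and 2. It multiplies each third-order partial derivative by $m^{-3/2}$, so for large $m$ they are all at most $1$ in absolute value. ∎
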